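\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathbb{P}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

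\title{How far beyond the delta method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a scalar maximum likelihood estimator (MLE), or another root of an estimating equation, can be approximated from finitely many evaluations of the score. The $n$ observations are i.i.d.\ with an absolutely continuous component, and the score is smooth and linearly non-degenerate, as in the Student and logistic location models. If $m_1,\dots,m_r$ derivatives of bounded order are evaluated on a compact interval in $r$ adaptive rounds, the optimal error is of order $n^{-(1+m_1)\cdots(1+m_r)/2}$. In particular, the error bound for the expansions of Lejay and Mazzonetto can be improved by exactly one power of $n^{-1/2}$ without using more evaluations. When each round uses the successive derivatives at one point, we also find the optimal limiting distribution of the error. It is a product of powers of Gaussian variables, scaled by Efron's curvature and its higher-order analogues. The proofs rest on a central limit theorem in total variation for adaptively chosen evaluations.
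\end{abstract}

\begin{quote}\small
\textbf{MSC(2020) Classification:} Primary 62F12; Secondary 60F05, 65H05, 65Y20.

\textbf{Keywords:} maximum likelihood estimation; stochastic expansion; $k$-step estimator; lower bound; statistical curvature; total variation.
\end{quote}

\section{Introduction}

An estimator defined as the root $\theta(n)$ of a random function $F_n$ seldom has a closed form. It is studied, and computed, through approximations built from a few values of $F_n$ and of its derivatives. Examples are Fisher scoring, one-step and $k$-step estimators \cite{JJV,Robinson,Andrews}, and stochastic expansions around the true parameter $\theta_0$.

Lejay and Mazzonetto \cite{LM} give a general construction of such expansions. From the $p+1$ numbers $F_n(\theta_0),\dots,\dD^pF_n(\theta_0)$ they build a variable $\theta_p(n)$ which, for regular i.i.d.\ models, satisfies
\begin{equation}\label{eq:LM}
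\theta(n)-\theta_p(n)=\OP(n^{-(p+1)/2}).
\end{equation}
They also observe that dividing $F_n$ by a deterministic function, a \emph{change of scale}, preserves the root but alters the expansion, and may even make it exact. How much can be gained in this way, or by any other use of $p+1$ evaluations?

We answer this question for a scalar parameter and a fixed i.i.d.\ model. We assume that the score is smooth, that the observations have an absolutely continuous component, and that the evaluations of the score satisfy no linear relation (Hypotheses~\ref{hyp:reg} and~\ref{hyp:nondeg}). A procedure makes $m_1,\dots,m_r$ evaluations in $r$ rounds, each round being chosen in view of the earlier ones. An evaluation may be any linear combination of boundedly many derivatives of bounded order, at points of a compact interval. This covers all changes of scale and reparametrizations. The procedure knows the law of the observations and may process the exact answers in any measurable way. Theorem~\ref{thm:rate} in Section~\ref{sec:main} states that the best possible error is of order
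\[
n^{-E/2},\qquad E=(1+m_1)\cdots(1+m_r).
\]
So $p+1$ non-adaptive evaluations give $n^{-(p+2)/2}$, and $p+1$ adaptive ones give $n^{-2^p}$.

Theorem~\ref{thm:law} is an exact bound, in the manner of H\'ajek's convolution theorem, for procedures which use in each round the successive derivatives at one point. Their renormalized absolute error is asymptotically stochastically larger than an explicit product of powers of Gaussian variables, and this product is attained.

The statistical works cited above analyse particular schemes. We know of no earlier lower bound for all adaptive schemes in a statistical model. The closest results belong to numerical analysis. Kung and Traub \cite{KT} conjectured that a root-finding iteration without memory using $k$ evaluations has order at most $2^{k-1}$. After partial results in \cite{Woz,Was}, this was proved by Colbrook \cite{Colbrook}, who also treats grouped evaluations; see also \cite{Castro}. The average cost of root finding under an integrated Wiener measure is determined up to constants in \cite{NRW}. Our algebraic step (Lemma~\ref{lem:wronskian}) is an elimination by Wronskians. Wronskians are also the tool of \cite{Colbrook}, and we claim no novelty for this device. Our upper bound adapts classical interpolatory iterations \cite{Traub,KT}.

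The deterministic bounds do not imply ours. They concern methods which must work for a whole class of functions. Here the model is fixed and known, $F_n$ ranges over a nonlinear family indexed by the sample, and the bound has to hold for most samples. In fact, one evaluation may reveal the whole sample when the data are discrete, and one unrestricted linear functional may yield any accuracy even when they have a smooth density. Both phenomena disappear in the Gaussian limit. The main probabilistic step is thus to show that, under our hypotheses, adaptive evaluations cannot distinguish the score from this limit (Section~\ref{sec:clt}).

Section~\ref{sec:scale} gives the change of scale which improves~\eqref{eq:LM}. Section~\ref{sec:examples} contains examples and the counterexamples just mentioned. We begin with the Gaussian problem.

\section{The root of a Gaussian function}\label{sec:gauss}

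Let $\Theta$ be a compact interval with $\theta_0$ in its interior. Let $f\in\cC^\infty(\Theta)$ satisfy $f(\theta_0)=0$ and $\dD f(\theta_0)\neq0$. We fix a closed interval $U\subset\Theta$, centered at $\theta_0$, on which $\dD f$ does not vanish.

\begin{notation}
We set $\varphi:=n^{-1/2}$. We write $X_n=\OP(b_n)$ if $\limsup_n\PP[|X_n|>Kb_n]\to0$ as $K\to\infty$, with $1/0=\infty$. \emph{The root} of a function is its zero in $U$ if there is exactly one, and $\theta_0$ otherwise.
\end{notation}

If $F=f+\OP(\varphi)$ in $\cC^1(\Theta)$, then with probability tending to~$1$ the derivative $\dD F$ is bounded away from~$0$ on $U$ and $F$ has one zero there. This zero is $\theta_0+\OP(\varphi)$.

\begin{notation}
A \emph{schedule} is a vector $\bm=(m_1,\dots,m_r)$ of positive integers. We set $k_0:=0$, $E_0:=1$ and
\begin{equation}\label{eq:E}
k_\ell:=\sum_{i=1}^\ell m_i,\qquad E_\ell:=\prod_{i=1}^\ell(1+m_i)=1+\sum_{i=1}^\ell m_iE_{i-1},
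\end{equation}
as well as $k:=k_r$ and $E:=E_r$.
\end{notation}

\begin{definition}[Procedure]
Fix $M\geq1$. A \emph{query} is a continuous linear functional on the Sobolev space $H^M(\Theta)$. A \emph{procedure} with schedule $\bm$ acts on a random function $F$ as follows. In round $\ell$ it selects $m_\ell$ queries $L$ and receives the answers $LF$. The selection is a Borel function of the earlier answers and of a random seed independent of $F$. Its output is a real Borel function of the seed and of all the answers. We denote by $\cF_\ell$ the $\sigma$-field generated by the seed and the first $\ell$ rounds.
\end{definition}

Procedures may depend on $n$ and on the law of $F$. The integer $M$ and the schedule do not depend on $n$.

\begin{definition}[Jet procedure]
A \emph{jet procedure} selects in round $\ell$ a point $t_\ell\in\Theta$ and receives $F(t_\ell),\dots,\dD^{m_\ell-1}F(t_\ell)$. If $t_\ell$ was used before, it receives the next $m_\ell$ derivatives at this point instead. (We take $M\geq k$.)
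\end{definition}

\begin{hypothesis}\label{hyp:gauss}
The process $Z$ is centered and Gaussian, with paths in $\cC^\infty(\Theta)$. Every finite family of variables $\dD^jZ(t)$, with distinct pairs $(j,t)$, has an invertible covariance matrix.
\end{hypothesis}

\begin{notation}\label{not:W}
Let $\kappa_j$ be the standard deviation of $\dD^jZ(\theta_0)$ given $\dD^iZ(\theta_0)$, $i<j$. With independent standard Gaussian variables $G_0,\dots,G_r$, we set
\begin{equation}\label{eq:W}
a_j:=\frac{\kappa_j}{j!\,|\dD f(\theta_0)|},\qquad
W_{\bm}:=a_k|G_r|\prod_{\ell=1}^r\bigl(a_{k_{\ell-1}}|G_{\ell-1}|\bigr)^{m_\ell E/E_\ell}.
\end{equation}
\end{notation}

\begin{definition}[Predictor procedure]
Let $\bar F_\ell$ be the best affine predictor of $F$, in mean square, from the answers of the first $\ell$ rounds, the queries being regarded as fixed. Let $T^*_\ell$ be its root. The \emph{predictor procedure} is the jet procedure with $t_\ell=T^*_{\ell-1}$ and output $T^*_r$.
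\end{definition}

This procedure depends only on the mean and the covariance of $F$. When the mean is $f$, it starts at $t_1=\theta_0$.

\begin{theorem}[Gaussian case]\label{thm:gauss}
Assume Hypothesis~\ref{hyp:gauss}. Let $\alpha$ be the root of $F:=f+\varphi Z$, and let $T_n$ be the outputs of a sequence of procedures with schedule $\bm$.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item It holds that $1/|T_n-\alpha|=\OP(\varphi^{-E})$.
\item For jet procedures, $\limsup_n\PP[|T_n-\alpha|\leq y\varphi^E]\leq\PP[W_{\bm}\leq y]$ for all $y>0$. For the predictor procedure, $\varphi^{-E}|T_n-\alpha|$ converges in distribution to $W_{\bm}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}.

\section{The optimal approximation of the estimator}\label{sec:main}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with values in $\RR^q$. We denote by $\theta(n)$ the root of
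\[
F_n(\theta):=\frac1n\sum_{i=1}^n\psi(X_i,\theta).
\]
When $\psi$ is the score, $\theta(n)$ is the consistent solution of the likelihood equation.

\begin{hypothesis}\label{hyp:reg}
The function $\psi$ is measurable and of class $\cC^\infty$ in $\theta\in\Theta$, and $\EE[\sup_\theta|\dD^j\psi(X,\theta)|^2]<\infty$ for all $j\geq0$. The mean $f(\theta):=\EE[\psi(X,\theta)]$ satisfies $f(\theta_0)=0$ and $\dD f(\theta_0)\neq0$.
\end{hypothesis}

We write $F_n=f+\varphi Z_n$. For each $j$, $\EE\|Z_n\|^2_{H^j}$ is finite and does not depend on~$n$. Hence $Z_n=\OP(1)$ in every $\cC^j(\Theta)$, and there is a centered Gaussian process $Z$ with smooth paths and the same covariance as $Z_n$.

\begin{definition}[Size of a query]
A query has \emph{size $M$} if it is a linear combination, with arbitrary real coefficients, of at most $M$ functionals of the form
\[
F\mapsto\dD^jF(t)\quad\text{or}\quad F\mapsto\int_s^tF(u)\vd u,\qquad j<M,\quad s,t\in\Theta.
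\]
We denote by $\cQ_M$ the set of these queries, with the norm of the dual of $H^M(\Theta)$.
\end{definition}

The integrals are log-likelihood ratios. The $j$-th derivative of $F$ after any smooth change of scale or of variable is a query of size $j+1$.

\begin{hypothesis}\label{hyp:nondeg}
There is a non-empty connected open set $B\subset\RR^q$ on which the law of $X$ dominates a positive multiple of the Lebesgue measure, and $\psi$ is of class $\cC^\infty$ on $B\times\Theta$. For every non-zero $L\in\bigcup_M\cQ_M$, the function $x\mapsto L\psi(x,\cdot)$ is not constant on $B$.
\end{hypothesis}

Under this hypothesis $LZ$ has a positive variance for every such $L$, so that $Z$ satisfies Hypothesis~\ref{hyp:gauss}. Our main results are the following two.

\begin{theorem}[Optimal rate]\label{thm:rate}
Assume Hypothesis~\ref{hyp:reg} and fix a schedule $\bm$.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
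\item Assume also Hypothesis~\ref{hyp:nondeg} and fix $M$. For every sequence of procedures with schedule $\bm$ and queries in $\cQ_M$, applied to $F_n$, the outputs satisfy
\[
\lim_{c\to0}\limsup_{n\to\infty}\PP\bigl[|T_n-\theta(n)|\leq c\,n^{-E/2}\bigr]=0.
\]
\item Let $\tilde\theta_n\in\Theta$ and $\tilde f_n$ be a random point and a random function such that $\tilde\theta_n=\theta_0+\OP(\varphi)$ and $\tilde f_n=f+\OP(\varphi)$ in $\cC^k(\Theta)$, for instance $\theta_0$ and $f$. From them and from jets of $F_n$ with schedule $\bm$, one can construct $T_n$ such that $T_n-\theta(n)=\OP(n^{-E/2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal limiting distribution]\label{thm:law}
Assume Hypotheses~\ref{hyp:reg} and~\ref{hyp:nondeg}. For every sequence of jet procedures with schedule $\bm$, applied to $F_n$,
\[
\limsup_{n\to\infty}\PP\bigl[n^{E/2}|T_n-\theta(n)|\leq y\bigr]\leq\PP[W_{\bm}\leq y]\quad\text{for all }y>0.
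\]
For the predictor procedure, $n^{E/2}|T_n-\theta(n)|$ converges in distribution to $W_{\bm}$.
\end{theorem}

The proofs are in Section~\ref{sec:proofs}. We point out some consequences.
\begin{enumerate}[wide,label=(F\arabic*)]
\item The expansion~\eqref{eq:LM} uses the schedule $(p+1)$, for which $E=p+2$. Its error bound can therefore be improved by one power of $\varphi$, and no more. The best approximation from the same $p+1$ numbers has the limiting error
\[
W_{(p+1)}=a_0^{p+1}a_{p+1}\,|G_0|^{p+1}|G_1|.
\]

\item Since $1+m\leq2^m$, the best use of $k$ evaluations is to make them one at a time. The rate is then $n^{-2^{k-1}}$. With values of the score only, the best limiting error is
\[
W_{(1,\dots,1)}=a_k|G_k|\prod_{j=0}^{k-1}(a_j|G_j|)^{2^{k-1-j}}.
\]
For comparison, the usual bound after $r$ Newton steps is $\varphi^{2^r}$, while the schedule $(2,\dots,2)$ allows $\varphi^{3^r}$.

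\item The number $\kappa_j$ is the distance in $\mathrm{L}^2$ from $\dD^j\psi(X,\theta_0)$ to the span of the constants and of the lower derivatives. For the MLE, $a_0^{-2}$ is the Fisher information and $a_1$ is Efron's statistical curvature \cite{Efron}.

\item Knowing $\theta_0$ does not improve the rate. For the MLE, one may take $\tilde f_n(t)=\EE_{\theta}[\psi(X,t)]$ at $\theta=\tilde\theta_n$, provided this expectation is smooth in $(\theta,t)$. The lower bounds cover a preliminary estimator computed from an independent sample, which is a seed. One computed from the same sample is additional information and is not covered.
\end{enumerate}

\section{A central limit theorem for adaptive queries}\label{sec:clt}

Hypotheses~\ref{hyp:reg} and~\ref{hyp:nondeg} are in force, and $k$ and $M$ are fixed. Convergence in distribution of $Z_n$ is of no use here, because the queries depend discontinuously on the earlier answers and may be almost linearly dependent.

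\begin{notation}
We denote by $g[z_0,\dots,z_j]$ the divided difference of $g$, repeated nodes being allowed. By the Hermite--Genocchi formula it is an average of $\dD^jg/j!$ over the convex hull of the nodes, and it is continuous in the nodes.
\end{notation}

\begin{notation}
For linearly independent $L=(L_1,\dots,L_k)\in\cQ_M^k$, let $\Sigma_L$ and $\gamma_L$ be the covariance matrix and the density of $LZ$. Given $R>0$ and $\eta\in(0,1)$, we set
\[
q_L(y):=(1-\eta)\,\gamma_L(y)\,\mathbf 1_{\{y^\top\Sigma_L^{-1}y<R^2\}}.
\]
We set $q_L:=0$ if $L$ is linearly dependent. For each $y$, the map $L\mapsto q_L(y)$ is lower semicontinuous.
\end{notation}

\subsection{Fixed queries}

The next proof uses the splitting method for Prokhorov's local limit theorem \cite{Prokhorov,BC}. Divided differences make it uniform in the queries.

\begin{lemma}\label{lem:local}
Fix $R$ and $\eta$. For $n$ large enough and all $L\in\cQ_M^k$, the law of $LZ_n$ dominates the measure $q_L(y)\vd y$.
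\end{lemma}

\begin{proof}
For $z\in\Theta^{N+1}$ and $1\leq i\leq N$, set $\Lambda_{z,i}F:=\hat F[z_0,\dots,z_i]$, where $\hat F$ is a primitive of $F$. These functionals are queries of finite size. They are linearly independent, as their action on $1,t,\dots,t^{N-1}$ is triangular. We fix $N>k$ so large that any $k$ elements of $\cQ_M$ lie in their span for some $z$. It suffices to list each of the at most $2kM$ points involved $M+1$ times.

The vector $h_z(x):=(\Lambda_{z,i}\psi(x,\cdot))_{i\leq N}$ is continuous in $z$ and has a square integrable envelope. The covariance matrix $C_z$ of $h_z(X)$ is thus continuous on the compact set $\Theta^{N+1}$, and it is invertible by Hypothesis~\ref{hyp:nondeg}. We set
\[
\xi_z:=C_z^{-1/2}\bigl(h_z-\EE[h_z(X)]\bigr),\qquad S_{n,z}:=\varphi\sum_{i=1}^n\xi_z(X_i).
\]

Let $z^n\to z$. We claim that the law of $S_{n,z^n}$ dominates a measure whose density converges uniformly to the standard Gaussian density on $\RR^N$.

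The partial derivatives of $\xi_z$ at the points of $B$ span $\RR^N$, since otherwise a non-trivial linear combination of its components would be constant on $B$. Hence $(x_1,\dots,x_N)\mapsto\sum_i\xi_z(x_i)$ has rank $N$ at some point of $B^N$. We complete this map by $qN-N$ coordinates into a local diffeomorphism. As $\xi_{z^n}\to\xi_z$ in $\cC^1$ on compact subsets of $B$, the inverse function theorem shows that for large $n$ the law of $\sum_{i\leq N}\xi_{z^n}(X_i)$ dominates a fixed multiple of the Lebesgue measure on a fixed cube. This law may therefore be written $b\nu+(1-b)\pi_n$. Here $b\in(0,1)$, $\pi_n$ is a probability measure, and $\nu$ is a fixed probability measure with a smooth, compactly supported density.

We group the observations into $l=\lfloor n/N\rfloor$ blocks and a remainder. From the law of $\sum_{i\leq n}\xi_{z^n}(X_i)$, we remove the part where all blocks are drawn from $\pi_n$. With $\chi_n$ the characteristic function of $\xi_{z^n}(X)$, the remaining positive measure has Fourier transform
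\[
\chi_n^n-\bigl((1-b)\hat\pi_n\bigr)^l\chi_n^{n-lN}.
\]
Its modulus is at most $lb|\hat\nu|(1-b+b|\hat\nu|)^{l-1}$. The integral of this bound over $\{|u|\geq u_0\}$ is exponentially small in $n$, for any $u_0>0$. The variables $|\xi_{z^n}(X)|^2$ are uniformly integrable. So for $u_0$ small, $|\chi_n(u)|\leq e^{-|u|^2/4}$ on $\{|u|\leq u_0\}$, and $\chi_n(\varphi v)^n\to e^{-|v|^2/2}$ for each $v$. The second term of the transform is at most $(1-b)^l$. After rescaling, the transform thus converges in $\mathrm L^1$ to $e^{-|v|^2/2}$, which proves the claim.

The claim also holds along subsequences. By compactness, for any $R'$, for $n$ large and for all $z$, the law of $S_{n,z}$ dominates $1-\eta/2$ times the standard Gaussian law restricted to the ball of radius $R'$.

Finally, if $L$ is linearly independent, then $LZ_n=\Sigma_L^{1/2}OS_{n,z}$ for some $z$ and some $k\times N$ matrix $O$ with orthonormal rows. On the ball of radius $R$, the projection by $O$ loses at most the factor $\PP[\chi^2_{N-k}<R'^2-R^2]$. We conclude by taking $R'$ large.
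\end{proof}

\subsection{Adaptive queries}

We use the following standard fact \cite[Chapter~6]{TWW}.

\begin{lemma}\label{lem:cond}
For a procedure applied to a Gaussian function, the conditional law of the function given the seed and the first $j$ answers is Gaussian. Its mean and covariance are those obtained by regarding the first $j$ queries as fixed.
\end{lemma}

It follows by induction on $j$: given the past, the next query is a fixed linear functional of a Gaussian function.

\begin{proposition}\label{prop:tv}
The total variation distance between the laws of the answers of a procedure applied to $f+\varphi Z_n$ and to $f+\varphi Z$ tends to~$0$, uniformly over all procedures with $k$ queries in $\cQ_M$.
\end{proposition}

\begin{proof}
We condition on the seed. Since $f$ is known, we may let the procedure act on $Z_n$ and $Z$. We may also assume that its queries are always linearly independent. Indeed, the answer to a dependent query is determined by the earlier answers, and we can ask instead for the first of $k$ fixed point values which is not in the span of the earlier queries.

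For $y\in\RR^k$, let $L^y:=(L_1,L_2(y_1),\dots,L_k(y_1,\dots,y_{k-1}))$ be the list of queries. Let $n$ be as in Lemma~\ref{lem:local}. We prove by induction on $j$ the following assertion, for all procedures, with independent queries or not: \emph{if $L_{j+1},\dots,L_k$ are constant, the law of the answers on $Z_n$ dominates $q_{L^y}(y)\vd y$.}

The case $j=1$ is Lemma~\ref{lem:local}. Assume the assertion for $j$, and let $L_{j+2},\dots,L_k$ be constant. If $L_{j+1}$ takes countably many values, we apply the assertion to each value, restrict to the set of $(y_1,\dots,y_j)$ where this value is selected, and sum. In general, since $\cQ_M$ is separable, $L_{j+1}$ is a pointwise limit of Borel maps with countably many values in $\cQ_M$. Only the $(j+1)$-th answer is affected by this approximation, and it converges almost surely. We test against a non-negative continuous function with compact support. Fatou's lemma and the lower semicontinuity of $L\mapsto q_L(y)$ give the assertion for $j+1$.

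By Lemma~\ref{lem:cond}, the answers on $Z$ have the density $\gamma_{L^y}(y)$, which is the product of the successive conditional densities. Their standardized innovations are independent standard Gaussian variables, and the sum of their squares is $y^\top\Sigma_{L^y}^{-1}y$. So both laws dominate the measure $q_{L^y}(y)\vd y$, whose mass is $(1-\eta)\PP[\chi^2_k<R^2]$. This mass is arbitrarily close to~$1$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $T$ and $T'$ be the outputs of the same procedure applied to $F_n$ and to $f+\varphi Z$. Uniformly over $\epsilon>0$ and over procedures with $k$ queries in~$\cQ_M$,
\[
\PP[|T-\theta(n)|\leq\epsilon]-\PP[|T'-\alpha|\leq\epsilon]\xrightarrow[n\to\infty]{}0.
\]
\end{corollary}

\begin{proof}
We add two queries, namely the values at the endpoints of the interval $J:=U\cap[T-\epsilon,T+\epsilon]$, or any two values if $J$ is empty. With a probability which tends to~$1$ and does not depend on the procedure, the function is strictly monotone on $U$ and has a zero there. Its root is then within $\epsilon$ of the output if and only if $J$ is not empty and the product of the two last answers is non-positive. We apply Proposition~\ref{prop:tv} with $k+2$ queries.
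\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:law}}\label{sec:proofs}

Theorem~\ref{thm:rate}(i) and Theorem~\ref{thm:law} follow from Theorem~\ref{thm:gauss} and Corollary~\ref{cor:transfer}. Note that the predictor procedure is the same for $F_n$ and $f+\varphi Z$, as they have the same mean and covariance.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
We set $\tau_0:=\tilde\theta_n$, and in round $\ell$ we take $t_\ell:=\tau_{\ell-1}$. Let $P_\ell$ be the Hermite interpolation polynomial of $F_n-\tilde f_n$ at $t_1,\dots,t_\ell$, with multiplicities $m_1,\dots,m_\ell$. Let $\tau_\ell$ be a zero of $\tilde f_n+P_\ell$ nearest to $\tilde\theta_n$, or $\tilde\theta_n$ if there is none.

We have $\|F_n-\tilde f_n\|_{\cC^k}=\OP(\varphi)$. By Newton's interpolation formula, $\tilde f_n+P_\ell=f+\OP(\varphi)$ in $\cC^1$. With probability tending to~$1$, $\tau_\ell$ is therefore the root of this function and
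\[
|\tau_\ell-\theta(n)|\leq C\bigl|(F_n-\tilde f_n-P_\ell)(\theta(n))\bigr|
\leq C\|F_n-\tilde f_n\|_{\cC^k}\prod_{i=1}^\ell|\tau_{i-1}-\theta(n)|^{m_i}.
\]
By~\eqref{eq:E} and induction, $\tau_\ell-\theta(n)=\OP(\varphi^{E_\ell})$. We take $T_n:=\tau_r$.
\end{proof}

\section{An optimal change of scale}\label{sec:scale}

The optimal non-adaptive rate is reached within the framework of \cite[Section~5.2]{LM}, by the scale which makes the mean of the score linear. On $U$, we define
\[
\dD\Phi(\theta):=\frac{f(\theta)}{\theta-\theta_0}\quad\text{and}\quad\check F_n:=\frac{F_n}{\dD\Phi}.
\]
The function $\dD\Phi$ is smooth and does not vanish. By \cite[Proposition~3]{LM}, the ``up-flat'' expansion of order $p$ associated with $\check F_n$ is
\[
\check\theta_p(n):=\theta_0+\sum_{j=1}^p\frac{(\dD^j\check F_n^{-1})(\check F_n(\theta_0))}{j!}\bigl(-\check F_n(\theta_0)\bigr)^j.
\]
It is a function of $F_n(\theta_0),\dots,\dD^pF_n(\theta_0)$.

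\begin{proposition}
Let $p\geq1$. Under Hypothesis~\ref{hyp:reg}, $\theta(n)-\check\theta_p(n)=\OP(n^{-(p+2)/2})$. If Hypothesis~\ref{hyp:nondeg} also holds, no expansion of order $p$, after any smooth deterministic change of scale or of variable, has an error $\oP(n^{-(p+2)/2})$.
\end{proposition}

\begin{proof}
We have $\check F_n(\theta)=\theta-\theta_0+\OP(\varphi)$ in $\cC^{p+1}(U)$. Each term in the formula for $\dD^{p+1}\check F_n^{-1}$ contains a derivative of $\check F_n$ of order at least~$2$. Hence $\dD^{p+1}\check F_n^{-1}=\OP(\varphi)$ uniformly. Since $\theta(n)=\check F_n^{-1}(0)$ with probability tending to~$1$ and $\check F_n(\theta_0)=\OP(\varphi)$, Taylor's formula gives the first assertion. The second is Theorem~\ref{thm:rate}(i) with $\bm=(p+1)$.
\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

\subsection{Models which satisfy the hypotheses}

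If $\psi=\dD g$ for a log-likelihood $g$, a non-zero query of finite size gives
\[
L\psi(x,\cdot)=\sum_{i,j}c_{ij}\dD^jg(x,t_i),
\]
with distinct points $t_i$ and coefficients $c_{ij}$ which are not all zero.

\begin{example}[Location models]
Let $g(x,\theta)=\log p(x-\theta)$, where $p$ is a Student density (for instance the Cauchy one) or the logistic density. The function $(\log p)'$ and its derivatives are bounded on $\RR$, and Hypothesis~\ref{hyp:reg} holds. This function is meromorphic, and its poles lie on the imaginary axis. Let $\omega$ be one of them. In $\partial_xL\psi$, only the terms with index $i$ are singular at $x=t_i+\omega$, and their poles have distinct orders. So $\partial_xL\psi\not\equiv0$, and Hypothesis~\ref{hyp:nondeg} holds on any bounded open interval.

By symmetry, the even derivatives of $f$ vanish at $\theta_0$. These models are thus in the ``zig-zag'' case of \cite{LM}, and the lower bounds apply to that case too.
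\end{example}

\begin{example}[Mixture proportion]
Let $X$ have the density $(1-\theta_0)p_0+\theta_0p_1$, where $p_0\neq p_1$ are smooth positive densities and $\Theta\subset(0,1)$. We take $g=\log(1+\theta v)$ with $v:=p_1(x)/p_0(x)-1>-1$. All the $\dD^j\psi$ are bounded. The rational function $v\mapsto\partial_v\dD^j\log(1+\theta v)$ has a single pole, of order $j+1$, at $-1/\theta$. Hence $L\psi$ is a non-constant analytic function of $v$. Both hypotheses hold, with $B$ a ball on which $v$ is not constant.
\end{example}

\subsection{The role of the restrictions}

\begin{example}[Exponential families]
In a curved exponential family with a $d$-dimensional sufficient statistic, $F_n$ lies in a known affine space of dimension at most $d$. It is determined by $d$ suitable values, and so is $\theta(n)$. Some non-degeneracy is therefore needed. The examples of \cite[Section~6.1]{LM} have $d=1$.
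\end{example}

In the last two examples, $\psi(x,\theta)=2(x-\theta)/(1+(x-\theta)^2)$ and $\theta_0=0$. In both, the Gaussian limit satisfies Theorem~\ref{thm:gauss}, for all continuous linear queries.

\begin{example}[Discrete observations]
Let $X$ be symmetric with support $\mathbb Z$ and $\PP[X=0]>1/2$. Hypothesis~\ref{hyp:reg} holds. So does Hypothesis~\ref{hyp:gauss}, because a non-constant rational function is not constant on $\mathbb Z$. Now $F_n$ is a rational function of $\theta$ with rational coefficients, whose poles and residues determine the sample up to order. Two different such functions cannot agree at a transcendental point $t$. The single value $F_n(t)$ thus determines $\theta(n)$ exactly. The absolutely continuous component cannot be dropped from Hypothesis~\ref{hyp:nondeg}.
\end{example}

\begin{example}[Queries of unbounded size]
Let $X$ be a Cauchy variable. We show that for any sequence $\epsilon_n>0$, one query whose size depends on $n$ yields $\theta(n)$ within $\OP(\epsilon_n)$.

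The functions $\psi(\cdot,t)$, $t\in\Theta$, span a dense subspace of $\cC([-K,K])$. Indeed, a signed measure which annihilates them annihilates $\psi(\cdot,t)$ for all real $t$, by analyticity. It is then zero, since the Fourier transform of $\psi(\cdot,0)\in\mathrm L^2$ is non-zero almost everywhere.

Choose $K$ with $\PP[|X|>K]\leq n^{-2}$, and split $[-K,K]$ into intervals $I_j$ of length at most $\min\{\epsilon_n,1/n\}$. Let $h$ be continuous and equal to $(n+1)^j$ on $I_j$, except on a set of probability at most $n^{-2}$. Choose a finite combination $L$ of point values with $|L\psi-h|<1/(2n)$ on $[-K,K]$. With probability at least $1-2/n$, the integer nearest to $nLF_n$ has as digits, in base $n+1$, the numbers of observations in the $I_j$. Moving each observation to the center of its interval changes $F_n$ by $\mathrm O(\min\{\epsilon_n,1/n\})$ in $\cC^1(\Theta)$, hence the root by $\OP(\epsilon_n)$.

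So $M$ must be fixed in Theorem~\ref{thm:rate}, and Proposition~\ref{prop:tv} is false for unrestricted linear queries.
\end{example}

\section{Conclusion}

For smooth, non-degenerate i.i.d.\ models with a scalar parameter and an absolutely continuous component, the optimal rate of approximation of the estimator depends only on the schedule of the evaluations. For jet procedures, the model enters the optimal limiting distribution only through the numbers $a_j$. An expansion at the true parameter is rate-optimal among non-adaptive schemes once the scale is well chosen. Any further gain in rate with the same number of evaluations requires adaptivity.

We do not claim that $W_{\bm}$ remains optimal outside the class of jet procedures. Multidimensional parameters are not covered either, nor are models with a mixed normal limit, such as the Skew Brownian motion which motivates \cite{LM}.

\appendix
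\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:appendix}

We take $\theta_0=0$ and recall that $\alpha=\OP(\varphi)$.

\subsection{An elimination lemma}

Let $\Pi_j$ be the space of real polynomials of degree at most $j$. We denote by $\|w\|$ the sum of the absolute values of the coefficients of $w$.

\begin{lemma}\label{lem:wronskian}
Let $j\geq1$. With any linear functionals $\lambda_1,\dots,\lambda_j$ on $\Pi_j$, one can associate sets $A_1,\dots,A_j\subset\mathbb C$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item The set $A_i$ is a Borel function of $\lambda_1,\dots,\lambda_i$ only, and its cardinality is bounded in terms of $j$.
\item Set $\rho_i(x):=\min\{1,\dist(x,A_i)\}$. For every $x\in[-1,1]$ there is $w\in\Pi_j$ with
\[
\|w\|\leq1,\qquad\lambda_1w=\dots=\lambda_jw=0,\qquad|w(x)|\geq c_j\prod_{i=1}^j\rho_i(x),
\]
where $c_j>0$ depends only on $j$.
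\end{enumerate}
\end{lemma}

\begin{proof}
We define polynomials by $P_0(x,t):=(t-x)^j$ and
\[
Q_i(x):=\lambda_iP_{i-1}(x,\cdot),\qquad P_i:=Q_i\,\partial_xP_{i-1}-Q_i'\,P_{i-1},
\]
where $Q_i$ is replaced by~$1$ if it vanishes identically. All degrees in $x$ are at most $d:=2^jj$. By induction, $\lambda_sP_i(x,\cdot)=0$ for all $x$ and all $s\leq i$. Also by induction, $P_i=(t-x)^{j-i}V_i$ for a polynomial $V_i$ with
\[
V_i(x,x)=-(j-i+1)\,Q_i(x)\,V_{i-1}(x,x).
\]
Therefore $|P_j(x,x)|=j!\prod_i|Q_i(x)|$.

Consider $Q_i$ and the coefficients of the powers of $t$ in $P_{i-1}$ which are not identically zero. Let $A_i$ be the set of complex zeros of these polynomials in $x$. Then (i) holds.

If some $\rho_i(x)$ vanishes, we take $w=0$. Otherwise, each of these polynomials $Q$ satisfies $|Q'(x)|\leq d\,|Q(x)|/\rho_i(x)$, so that
\[
\|P_i(x,\cdot)\|\leq\frac{2d\,|Q_i(x)|}{\rho_i(x)}\,\|P_{i-1}(x,\cdot)\|.
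\]
As $\|P_0(x,\cdot)\|\leq2^j$, the polynomial $w:=P_j(x,\cdot)/\|P_j(x,\cdot)\|$ satisfies (ii) with $c_j=j!\,(4d)^{-j}$.
\end{proof}

\subsection{The lower bound on the rate}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Let $\sigma_\ell(x)$ be the standard deviation of $Z(x)$ given $\cF_\ell$. We first bound it from below.

Note that $E>k$. The variables $\dD^iZ(0)$, $i<E$, have an invertible covariance matrix. So for $w\in\Pi_k$ there is a linear combination $\zeta_w$ of them, linear in $w$, such that $\tilde w(t):=\Cov(Z(t),\zeta_w)$ has the same derivatives at~$0$ as $w$, up to order $E-1$. Then
\[
|\tilde w(t)-w(t)|\leq C\|w\|\,|t|^E,\qquad\EE[\zeta_w^2]\leq C^2\|w\|^2.
\]
Let $L_1,\dots,L_j$ be fixed queries with $L_i\tilde w=0$ for all $i$. Then $\zeta_w$ is uncorrelated with the $L_iZ$. By the Cauchy--Schwarz inequality, the standard deviation of $Z(x)$ given the $L_iZ$ is at least $|\tilde w(x)|/(C\|w\|)$.

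We apply Lemma~\ref{lem:wronskian} with $j=k_\ell$ and $\lambda_iw:=L_i\tilde w$. With Lemma~\ref{lem:cond}, we obtain deterministic constants $c,C>0$ such that
\begin{equation}\label{eq:sigma}
\sigma_\ell(x)\geq c\prod_{i=1}^{k_\ell}\rho_i(x)-C|x|^E\quad\text{for }x\in\Theta\cap[-1,1].
\end{equation}
For $\ell=0$ the product is empty, and \eqref{eq:sigma} follows by taking $w=1$. If query $i$ is made in round $s$, the set $A_i$ is $\cF_{s-1}$-measurable.

We now prove by induction on $\ell=0,\dots,r$ that
\begin{equation}\label{eq:ind}
1/|T-\alpha|=\OP(\varphi^{-E_\ell})\quad\text{for every sequence of $\cF_\ell$-measurable real variables }T.
\end{equation}
Assume this for all smaller indices. We apply it to the real parts of the boundedly many points of $A_i$, listed in increasing order. This gives $1/\rho_i(\alpha)=\OP(\varphi^{-E_{s-1}})$ when query $i$ is made in round $s\leq\ell$. Since $|\alpha|^E=\oP(\varphi^{E_\ell-1})$, \eqref{eq:E} and~\eqref{eq:sigma} yield
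\begin{equation}\label{eq:sigma2}
1/\sigma_\ell(\alpha)=\OP(\varphi^{1-E_\ell}).
\end{equation}
For $\ell=0$, no induction hypothesis is used.

For $K,b,\epsilon>0$, consider the event
\[
\mathcal E:=\bigl\{F(\alpha)=0,\ \|\dD F\|_\infty\leq K,\ \sigma_\ell(\alpha)\geq b\varphi^{E_\ell-1},\ |T-\alpha|\leq\epsilon\varphi^{E_\ell}\bigr\}.
\]
We condition on $\cF_\ell$, which fixes $T$ and the function $\sigma_\ell$. The event $\mathcal E$ is impossible unless some $x\in\Theta$ satisfies $|x-T|\leq\epsilon\varphi^{E_\ell}$ and $\sigma_\ell(x)\geq b\varphi^{E_\ell-1}$. Fix such an $x$. On $\mathcal E$ we have $|F(x)|\leq2K\epsilon\varphi^{E_\ell}$. But $F(x)$ is conditionally Gaussian, with standard deviation at least $b\varphi^{E_\ell}$. Hence $\PP[\mathcal E]\leq2K\epsilon/b$.

By~\eqref{eq:sigma2}, for $K$ large and $b$ small, the first three conditions in $\mathcal E$ hold with a probability asymptotically as close to~$1$ as we wish. Letting $\epsilon\to0$ proves~\eqref{eq:ind}.
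\end{proof}

\subsection{The limiting distribution}

Consider a sequence of jet procedures. By Lemma~\ref{lem:cond}, $\bar F_\ell=f+\varphi\bar Z_\ell$ with $\bar Z_\ell:=\EE[Z\mid\cF_\ell]$. We set
\[
\omega_\ell(x):=\prod_{i=1}^\ell(x-t_i)^{m_i},\qquad Y_\ell:=\varphi^{1-E_\ell}|\omega_\ell(T^*_\ell)|.
\]
The variable $Y_\ell$ is $\cF_\ell$-measurable, and $Y_0=1$.

\begin{lemma}\label{lem:round}
Let $0\leq\ell\leq r$. It holds that
\begin{equation}\label{eq:Y}
Y_\ell=(1+\oP(1))\prod_{i=1}^\ell\bigl(\varphi^{-E_{i-1}}|\alpha-t_i|\bigr)^{m_i}.
\end{equation}
There are a standard Gaussian variable $\Gamma_\ell$ independent of $\cF_\ell$ and a positive continuous function $s_\ell$ on $\Theta^\ell$, with $s_\ell(0)=a_{k_\ell}$, such that every $\cF_\ell$-measurable $T$ satisfies
\begin{equation}\label{eq:repr}
\varphi^{-E_\ell}|\alpha-T|=(1+\oP(1))\,Y_\ell\,s_\ell(t_1,\dots,t_\ell)\,|\Gamma_\ell-u|.
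\end{equation}
Here $u$ is $\cF_\ell$-measurable, and $u=0$ if $T=T^*_\ell$.
\end{lemma}

\begin{proof}
By Jensen's inequality in the Sobolev spaces, $\bar Z_\ell=\OP(1)$ in every $\cC^j$. In particular $T^*_\ell=\OP(\varphi)$. Let $z_1,\dots,z_{k_\ell}$ list the $t_i$ with their multiplicities. The function $Z-\bar Z_\ell$ vanishes at these nodes, so that
\[
Z-\bar Z_\ell=\omega_\ell\,\beta_\ell,\qquad\beta_\ell(x):=(Z-\bar Z_\ell)[z_1,\dots,z_{k_\ell},x],
\]
and $\beta_\ell=\OP(1)$ in $\cC^1$.

Given $\cF_\ell$, the variable $\beta_\ell(0)$ is centered and Gaussian. Its standard deviation, which we write $|\dD f(0)|\,s_\ell(t_1,\dots,t_\ell)$, is that of $Z[z_1,\dots,z_{k_\ell},0]$ given $Z[z_1],\dots,Z[z_1,\dots,z_{k_\ell}]$, for fixed nodes. The covariance matrix of these divided differences is continuous in the nodes, and invertible by Hypothesis~\ref{hyp:gauss}. So $s_\ell$ is continuous and positive, and $s_\ell(0)=a_{k_\ell}$. In particular, $\beta_\ell(\alpha)=(1+\oP(1))\beta_\ell(0)$.

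With probability tending to~$1$, $\bar F_\ell(\alpha)=-\varphi\,\omega_\ell(\alpha)\beta_\ell(\alpha)$ and $\bar F_\ell(T^*_\ell)=0$. The mean value theorem gives
\begin{equation}\label{eq:mvt}
\alpha-T^*_\ell=-(1+\oP(1))\,\frac{\varphi\,\omega_\ell(\alpha)\,\beta_\ell(0)}{\dD f(0)}.
\end{equation}
Since $|\omega_\ell(\alpha)|\leq C|\alpha-t_i|$ for each $i\leq\ell$, we get $T^*_\ell-t_i=(1+\OP(\varphi))(\alpha-t_i)$. Thus $\omega_\ell(T^*_\ell)=(1+\oP(1))\omega_\ell(\alpha)$, which is~\eqref{eq:Y}. By~\eqref{eq:ind}, $Y_\ell>0$ with probability tending to~$1$.

Now \eqref{eq:mvt} reads $\alpha-T^*_\ell=(1+\oP(1))\varphi^{E_\ell}Y_\ell s_\ell\Gamma_\ell$, where $\Gamma_\ell$ is the standardized $\beta_\ell(0)$ multiplied by an $\cF_\ell$-measurable sign. We set $u:=(T-T^*_\ell)/(\varphi^{E_\ell}Y_\ell s_\ell)$, and $u:=0$ if $Y_\ell=0$. As $\Gamma_\ell$ and $1/(\Gamma_\ell-u)$ are both $\OP(1)$, \eqref{eq:repr} follows.
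\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
We abbreviate $s_\ell(t_1,\dots,t_\ell)$ to $s_\ell$. For $\ell<r$, Lemma~\ref{lem:round} with $T=t_{\ell+1}$ gives
\begin{equation}\label{eq:rec}
Y_{\ell+1}=(1+\oP(1))\,Y_\ell^{1+m_{\ell+1}}\bigl(s_\ell|\Gamma_\ell-u_\ell|\bigr)^{m_{\ell+1}}.
\end{equation}
We define $V_0:=1$ and $V_{\ell+1}:=V_\ell^{1+m_{\ell+1}}(a_{k_\ell}|G_\ell|)^{m_{\ell+1}}$. Then $W_{\bm}=V_r\,a_k|G_r|$. We prove by induction that
\begin{equation}\label{eq:order}
\limsup_n\PP[Y_\ell\leq y]\leq\PP[V_\ell\leq y]\quad\text{for all }y>0.
\end{equation}

Assume \eqref{eq:order} for $\ell$. For $b,m,y>0$, we set $\Psi(v,a):=\PP[v^b(a|G_0|)^m\leq y]$. Among intervals of a given length, the centered one has the largest standard Gaussian measure. Conditioning on $\cF_\ell$, we get
\begin{equation}\label{eq:anderson}
\PP\bigl[Y_\ell^b(s_\ell|\Gamma_\ell-u|)^m\leq y\bigr]\leq\EE[\Psi(Y_\ell,s_\ell)],
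\end{equation}
with equality if $u=0$.

By~\eqref{eq:ind}, the inverse of each factor in~\eqref{eq:Y} is $\OP(1)$. On the event $\{Y_\ell\leq K\}$, each factor is therefore $\OP(1)$. On this event, the $t_i$ tend to~$0$ and $s_\ell$ tends to $a_{k_\ell}$, in probability. Moreover, $\Psi(v,a)$ is continuous in $a>0$, uniformly in $v$, and it tends to~$0$ as $v\to\infty$, uniformly in $a\geq\min s_\ell$. Hence
\[
\EE[\Psi(Y_\ell,s_\ell)]-\EE[\Psi(Y_\ell,a_{k_\ell})]\xrightarrow[n\to\infty]{}0.
\]
As $\Psi$ is continuous and decreasing in $v$, \eqref{eq:order} shows that the upper limit in~\eqref{eq:anderson} is at most $\PP[V_\ell^b(a_{k_\ell}|G_\ell|)^m\leq y]$. This bound is continuous in $y$, so that a factor $1+\oP(1)$ does not affect it.

Taking $(b,m)=(1+m_{\ell+1},m_{\ell+1})$ and using~\eqref{eq:rec}, we obtain~\eqref{eq:order} for $\ell+1$. Taking $\ell=r$ and $b=m=1$ and using~\eqref{eq:repr}, we obtain the bound of the theorem.

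For the predictor procedure, all the $u$'s vanish and \eqref{eq:anderson} is an equality. The same induction shows that $Y_\ell$ converges in distribution to $V_\ell$, and that $\varphi^{-E}|\alpha-T^*_r|$ converges in distribution to $W_{\bm}$.
\end{proof}

\end{document}
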